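# NO SUBSPACE SWAP WHILE THE GAP STAYS OPEN: UNITARILY INVARIANT NOISE AND LARGE ARRAYS WITH DETERMINISTIC SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact separation theorems count the eigenvalues on each side of a spectral gap. They do not say whether a perturbed eigenspace of large dimension still sees every direction of the true one. We prove that it does, for any bounded Hermitian matrix and unitarily invariant additive noise with any bounded spectrum. If the expected gap stays bounded below while the noise is switched on, the largest principal angle is bounded away from $\pi/2$, outside an event of exponentially small probability. Neither the noise nor the rank has to be small.

We then consider $K$ deterministic signals received by $M$ sensors during $N$ snapshots, in white complex Gaussian noise, with $M/N$ converging in $(0,1)$, $K/M$ bounded away from 1 and a bounded signal covariance. The separation condition of Vallet, Loubaton and Mestre turns out to be an exact threshold. If the gap between the noise and signal clusters is bounded below, the spectral norm error of the sample noise projector stays away from its maximal value 1. If the gap tends to 0, this error tends to 1. For uniformly oriented signals, the same then holds for every projector-valued estimator, even one that knows the eigenvalues.

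***Index Terms*—** Subspace swap, Large Random Matrix Theory, principal angles, information plus noise model

## 1. INTRODUCTION

Subspace DoA methods replace the signal subspace by the span of the $K$ leading eigenvectors of the sample covariance matrix. Their breakdown at low SNR is traditionally blamed on a *subspace swap*, in which a direction of the signal subspace ends up in the estimated noise subspace [5]. For arrays whose size $M$ is comparable with the number $N$ of snapshots, Mestre and Lagunas [2] (i.i.d. signals) and Vallet, Loubaton and Mestre [1] (deterministic signals) built consistent estimates of the quadratic forms of the noise projector. Both need a *separation condition*: the noise eigenvalues must form a cluster of their own. The eigenvalue count of this cluster, conjectured in [1], was proved in [3, 4]. The simulations of [1] and the study [6] relate the breakdown to the loss of separation.

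For fixed $K$, the link between separation and swap is a theorem, since a sample eigenvector is informative exactly when its eigenvalue leaves the noise cluster [7, 8]. Recent works allow ranks of order $o(M)$ [9, 10]. When $K$ is proportional to $M$, the known limits conc|ern fixed directions or averaged overlaps [3, 11]. They cannot detect a swap, because the lost direction depends on the noise. Perturbation bounds [12, 13] control all directions, but need the signal to exceed the noise by a constant factor. To our knowledge, the literature shows neither that separation prevents a swap in this regime, nor that a swap is unavoidable without it.

We establish both. The first statement is not tied to arrays or to Gaussian noise. Theorem 1 is a $\sin\Theta$ theorem for arbitrary unitarily invariant perturbations, in which the usual smallness assumption is replaced by the requirement that the gap does not close. Its proof rests on an identity that expresses the presence of nearly right principal angles through eigenvalues alone. Theorem 2 applies it to arbitrary deterministic signals in Gaussian noise, and proves the converse for all projector-valued estimators of a uniformly oriented subspace.

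Section 2 describes the model. Section 3 collects what we need on the eigenvalue gap. Section 4 treats general invariant noise, and section 5 derives the threshold for arrays. Section 6 evaluates it on an example.

## 2. THE ADDRESSED PROBLEM

We observe the $M\times N$ matrix
$$Y=B+V,\qquad B=AS, \tag{1}$$
where $A$ contains the $K$ steering vectors and $S$ the deterministic signals. The matrix $B$ has rank $K\ge1$, and $V$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. By scaling we take $\sigma^2=1$. We put $R=BB^*/N$, $\hat R=YY^*/N$ and $c=M/N$. The number $K$ may depend on $N$.

**Assumption 1** *As $N\to\infty$, $c$ has a limit in $(0,1)$, $\limsup K/M<1$, and $\sup_N\|R\|<\infty$.*

Let $\Pi$ be the orthogonal projector on $\ker R$, and $\hat\Pi$ the projector on the eigenvectors of the $M-K$ smallest eigenvalues of $\hat R$. The error of an orthogonal projector $\tilde\Pi$ is measured by
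$$\sin\Theta=\|\tilde\Pi-\Pi\|=\sup_{\|b\|=1}|b^*\tilde\Pi b-b^*\Pi b|. \tag{2}$$
If the ranks agree, $\Theta$ is the largest principal angle. Otherwise $\Theta=\pi/2$. We speak of a swap when $\Theta\to\pi/2$.

Eigenvalues are listed in *decreasing* order. For a Hermitian matrix $H$ we write
$$\gamma(H)=\lambda_K(H)-\lambda_{K+1}(H).$$
When $\gamma(H)>0$, $P(H)$ is the projector on its $K$ leading eigenvectors. The letters $C$ and $\kappa$ denote positive constants that do not depend on the dimensions and may change from line to line.

## 3. THE GAP BETWEEN THE NOISE AND SIGNAL EIGENVALUES OF MATRIX $\hat R$

We shall vary the noise variance $\rho\in(0,1]$. Let $\hat R_\rho$ be the sample covariance matrix of $B+\sqrt\rho\,V$, and set
$$f(w)=\tfrac1N\operatorname{Tr}(R-wI)^{-1},\qquad u_\rho=1-\rho f,\qquad \phi_\rho(w)=wu_\rho^2+(1-c)\rho u_\rho .$$
The following facts are known for each fixed $\rho$.

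**(F1)** The local extrema of $\phi_\rho$ at which $u_\rho>0$ and $\phi_\rho>0$, counted with multiplicity, are located at points $w_1^-<0<w_1^+\le w_2^-<\dots<w_Q^+$. The support $\mathcal S$ of the asymptotic eigenvalue distribution of $\hat R_\rho$ is the union of the clusters $[x_q^-,x_q^+]$, where $x_q^\pm=\phi_\rho(w_q^\pm)$, and it is uniformly bounded. Each eigenvalue of $R$ lies in some $(w_q^-,w_q^+)$, and is then associated with cluster $q$. Each cluster has an associated eigenvalue. On $[w_q^+,w_{q+1}^-]$, $\phi_\rho$ increases and $u_\rho>0$. See [3] and [4, Section 2].

**(F2)** If a fixed interval stays at a distance bounded below from $\mathcal S$, then almost surely, for large $N$, it contains no eigenvalue of $\hat R_\rho$. The number of eigenvalues below it equals the number of eigenvalues of $R$ associated with the clusters below it [4, Theorems 4 and 5].

**(F3)** The Hausdorff distance between $\mathcal S$ and the spectrum of $\hat R_\rho$ tends to 0 in probability. One inclusion is (F2). The other follows from [14, Theorem 2.5], whose free model has spectrum $\mathcal S$ in the present case.

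**Definition 1** *If 0 is the only eigenvalue of $R$ associated with the first cluster, we put $g(\rho)=x_2^--x_1^+$. Otherwise $g(\rho)=0$. We write $g_N=g(1)$.*

The separation condition of [1, 3], in its uniform version, is $\liminf g_N>0$.

**Proposition 1** *For each fixed $\rho$, $\mathbb E|\gamma(\hat R_\rho)-g(\rho)|\to0$.*

**Proof:** Fix $\eta>0$. The set $\mathcal S$ has a bounded number of gaps longer than $\eta$, and we may pass to a subsequence along which their endpoints converge. By (F3), each of them agrees up to $o(1)$ with a gap of $\hat R_\rho$, and each gap of $\hat R_\rho$ longer than $2\eta$ arises in this way. By (F1) and (F2), such a gap has $M-K$ eigenvalues below it exactly when it is the gap of Definition 1. So $|\gamma(\hat R_\rho)-g(\rho)|\le2\eta$ with probability tending to 1. Uniform integrability concludes. ∎

**Lemma 1** *For large $N$, the following hold.*

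*(a) At noise variance $\rho$, $x_1^-\ge\rho(1-\sqrt c)^2$.*

*(b) $g(\rho)\ge g_N/4$ for $0<\rho\le1$, and $\lambda_K(R)\ge g_N/4$.*

*(c) There is $\rho_0<1$, independent of $N$, such that $g(\rho)\le2g_N+C(1-\rho)^{3/2}$ for $\rho_0\le\rho\le1$.*

**Proof:** Let $0=z_0<z_1<\dots$ be the distinct eigenvalues of $R$. The zeros of $u=u_\rho$ satisfy $y_0<z_0<y_1<z_1<\dots$, and $u=\prod_j(w-y_j)/(w-z_j)$. Put $d=(M-K)/N$, which is bounded below.

(a) At the point $w<y_0$ where $u=1-\sqrt c$, the bound $f\le c/|w|$ gives $|w|\le\rho\sqrt c$. Hence $\phi_\rho(w)\ge\rho(1-\sqrt c)^2$. By (F1), the maximum of $\phi_\rho$ on $(-\infty,y_0)$ is $x_1^-$.

(b) On $J_\rho=(0,y_1)$, where $u>0$, we have
$$\phi_\rho'=u^2(1-\Psi_\rho),\qquad \Psi_\rho=f'\left(2w\frac\rho u+(1-c)\frac{\rho^2}{u^2}\right). \tag{3}$$
By (F1), $g(\rho)=\int_{I_\rho}\phi_\rho'$, where $I_\rho=\{w\in J_\rho:\Psi_\rho\le1\}$. On $I_\rho$ we have $2\rho d/w\le2w\rho f'\le u\le1+\rho d/w$. Therefore
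$$w\ge\rho d,\qquad 2\rho d/\|R\|\le u\le2,\qquad \rho f'\le1/w\qquad\text{on }I_\rho. \tag{4}$$
On $I_1$ we have $u_\rho\ge\min(1,u_1)\ge u_1/2$. We also have $\Psi_\rho\le\Psi_1$ there, because $\rho/u_\rho$ increases with $\rho$. Thus $\phi_\rho'\ge\phi_1'/4$ on $I_1$, which gives the first claim. The second follows from $\phi_1'\le4$ on $I_1\subset(0,\lambda_K(R))$.

(c) Let $\rho\ge1/2$. On $J_\rho$,
$$\frac{w\rho f'}{u}=\frac{|y_0|}{w+|y_0|}+\sum_{j\ge1}\int_{y_j}^{z_j}\frac{w\,dy}{(y-w)^2},\qquad \frac{\rho f'}{u^2}=\sum_j\frac{1}{\rho f'(y_j)(y_j-w)^2}.$$
All terms are convex and $\rho d\le|y_0|\le\rho c$, so $\Psi_\rho''\ge\kappa$. Hence $I_\rho$ is an interval, and (4) gives $g(\rho)\ge\kappa|I_\rho|^3$.

If moreover $1-\rho<d/\|R\|$, then (4) shows that $f<1$ on $I_\rho$, so that $I_\rho\subset J_1$. It also shows that $|\phi_\rho'-\phi_1'|\le C(1-\rho)$ on $I_\rho$. Consequently $g(\rho)\le g_N+C(1-\rho)g(\rho)^{1/3}$, and Young's inequality concludes. ∎

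## 4. STABILITY OF EIGENSPACES UNDER UNITARILY INVARIANT NOISE

This section does not use model (1).

**Theorem 1** *For all $g,L>0$ there are $\varepsilon>0$ and $C$ with the following property. Let $1\le K<n$. Let $H_t$ and $W_t$, $t\in[0,1]$, be deterministic $n\times n$ Hermitian matrices, of norm at most $L$ and $L$-Lipschitz in $t$ for the spectral norm, with $W_0=0$. Let $U$ be a Haar unitary matrix and $X_t=H_t+UW_tU^*$. If*
$$\gamma(H_t)\ge g\quad\text{and}\quad\mathbb E\gamma(X_t)\ge g\qquad\text{for all }t\in[0,1],$$
*then*
$$\mathbb P\big(\|P(X_1)-P(H_1)\|>1-\varepsilon\big)\le Ce^{-\varepsilon n}. \tag{5}$$

The basic case is $X_t=H+tUWU^*$. The random orientation is essential. Indeed, consider the segment of $3\times3$ matrices from $e_1e_1^*+\frac12(e_2e_3^*+e_3e_2^*)$ to $e_2e_2^*+\frac12(e_1e_3^*+e_3e_1^*)$. By the Perron–Frobenius theorem the top eigenvalue stays simple, yet the top eigenvector moves from $e_1$ to $e_2$.

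The proof uses the eigenvalue statistic
$$D(H)=\sum_{a\le K<b}\frac1{\lambda_a(H)-\lambda_b(H)}.$$
We show that $D(H)-\mathbb ED(X)$ controls the probability of a nearly right principal angle. This difference is zero for weak noise, which for $n=2$ is Newton's shell theorem. Analytic continuation then keeps it exponentially small as long as the gap is open.

### 4.1. An integration by parts formula

A complex 1-form on the space of Hermitian pairs $(H,W)$ can be written $\alpha=\operatorname{Tr}(\alpha_H\,dH)+\operatorname{Tr}(\alpha_W\,dW)$. We contract 2-forms with the Lie–Poisson bracket:
$$\langle\alpha\wedge\beta\rangle=\operatorname{Tr}H[\alpha_H,\beta_H]+\operatorname{Tr}W[\alpha_W,\beta_W].$$
If $H$ and $W$ are independent and uniformly distributed on their unitary orbits, every 1-form that is smooth near these orbits satisfies
$$\mathbb E\langle d\alpha\rangle=0. \tag{6}$$
By linearity and symmetry, it suffices to check this for $\alpha=F\operatorname{Tr}(Z\,dH)$ with $Z$ constant and Hermitian. Then $\langle d\alpha\rangle=\operatorname{Tr}(\nabla_HF\,[Z,H])$. Up to a factor $i$, this is the derivative of $F$ along $e^{i\tau Z}He^{-i\tau Z}$, whose mean is zero.

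Let $X=H+W$, $P=P(H)$ and $Q=P(X)$. Write $QP=\sum_{j\le K}\xi_ju_jv_j^*$, where $(u_j)$ and $(v_j)$ are orthonormal bases of the ranges of $Q$ and $P$. The $\xi_j\in[0,1]$ are the cosines of the principal angles, and $\|Q-P\|^2=1-\min_j\xi_j^2$.

Given a smooth function $\chi$ with $\chi(0)=1$, put $\psi(x)=(1-\chi(x))/x$ and
$$\omega=\operatorname{Tr}\big[\psi(PQP)\,PQ\,(dP+dQ)\,P\big].$$
This form is smooth wherever both gaps are positive. It is modelled on the transgression of the Chern character [15]. We denote divided differences by $\chi[x,y]$, with $\chi[x,x]=\chi'(x)$.

**Lemma 2** *If $\|H\|\le L$ and $\gamma(H),\gamma(X)\ge\gamma_0>0$, then*
$$\langle d\omega\rangle=D(H)-D(X)+\sum_{j,k}\chi[\xi_j^2,\xi_k^2]\,\beta_{jk}-\sum_j\chi(\xi_j^2)\,m_j, \tag{7}$$
*with real coefficients satisfying*
$$|m_j|\le\frac n{\gamma_0},\qquad|\beta_{jk}|\le\frac6{\gamma_0},\qquad\beta_{jk}\ge\frac{1-\xi_j^2}{2L}-\frac{2(\xi_j+\xi_k)}{\gamma_0}. \tag{8}$$

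**Proof:** Equip the ranges of $P$ and $Q$ with the connections $P\,d$ and $Q\,d$. Their curvatures are $F_P=P\,dP\wedge dP\,P$ and $F_Q=Q\,dQ\wedge dQ\,Q$. View $T=QP$ as a map between these ranges. Then
$$\nabla T=Q(dP+dQ)P,\qquad\nabla^2T=F_QT-TF_P,\qquad\omega=\operatorname{Tr}\big(\psi(T^*T)T^*\nabla T\big).$$
At a given point, put $\omega_{jk}=u_j^*(dP+dQ)v_k$. The Daleckii–Krein formula gives
$$v_k^*\,\nabla\big(\psi(T^*T)T^*\big)\,u_j=-\chi[\xi_j^2,\xi_k^2]\,\bar\omega_{jk}+\xi_j\xi_k\,\psi[\xi_j^2,\xi_k^2]\,\omega_{kj}.$$
We wedge with $\omega_{jk}$ and sum over $j,k$. The last term disappears by antisymmetry, so
$$d\omega=\sum_{j,k}\chi[\xi_j^2,\xi_k^2]\,\omega_{jk}\wedge\bar\omega_{jk}+\sum_j\big(1-\chi(\xi_j^2)\big)\big(u_j^*F_Qu_j-v_j^*F_Pv_j\big).$$
Define $\beta_{jk}=\langle\omega_{jk}\wedge\bar\omega_{jk}\rangle$ and $m_j=\langle u_j^*F_Qu_j-v_j^*F_Pv_j\rangle$.

We have $dP=\mathcal L_H(dH)$. Here $\mathcal L_H$ acts in an eigenbasis of $H$: it kills the two diagonal blocks and divides the other entries by $|\lambda_a-\lambda_b|$. In particular $[H,\mathcal L_H(Z)]=[P,Z]$. Put $q_H(Z)=\operatorname{Tr}([H,Z]Z^*)$. For a form $\alpha=\operatorname{Tr}(Z_1dH)+\operatorname{Tr}(Z_2dX)$, with $\Delta=[H,Z_1]+[X,Z_2]$, we find
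$$\langle\alpha\wedge\bar\alpha\rangle=q_H(Z_1+Z_2)+q_W(Z_2)=q_H(Z_1)-q_X(Z_2)+2\operatorname{Re}\operatorname{Tr}(\Delta Z_2^*). \tag{9}$$

*The coefficients $m_j$.* Let $(e_a)$ be the eigenvectors of $H$. Then $v_j^*F_Pv_j=\sum_{b>K}\alpha_b\wedge\bar\alpha_b$ with $\alpha_b=v_j^*\,dP\,e_b$. The first equality of (9) gives
$$\langle v_j^*F_Pv_j\rangle=-\sum_{a\le K<b}\frac{|e_a^*v_j|^2}{\lambda_a-\lambda_b}.$$
Since $q_H+q_W=q_X$, the same formula holds for $u_j^*F_Qu_j$ with $X$ in place of $H$. Hence $|m_j|\le n/\gamma_0$ and $\sum_jm_j=D(H)-D(X)$. This proves (7).

*The coefficients $\beta_{jk}$.* For $\omega_{jk}$ we have $Z_1=\mathcal L_H(v_ku_j^*)$ and $Z_2=\mathcal L_X(v_ku_j^*)$, both of Frobenius norm at most $1/\gamma_0$. The first term of (9) is
$$q_H(Z_1)=\sum_{a\le K<b}\frac{|e_a^*v_k|^2\,|e_b^*u_j|^2}{\lambda_a-\lambda_b}\in\Big[\frac{1-\xi_j^2}{2L},\frac1{\gamma_0}\Big].$$
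The matrix $Z_2$ occupies the opposite off-diagonal block relative to $Q$, so $-q_X(Z_2)\in[0,1/\gamma_0]$. Finally,
$$\Delta=[P+Q,v_ku_j^*]=Qv_ku_j^*-v_ku_j^*P$$
has Frobenius norm at most $\xi_j+\xi_k$. This proves (8). ∎

### 4.2. Proof of Theorem 1

Constants depend only on $g$ and $L$. We first replace both paths by their Bernstein polynomials of a large degree depending on $g$ and $L$. This preserves the endpoints, the norm bounds and the Lipschitz bounds, and changes the gaps by at most $g/2$. After renaming $g$, we may thus assume that the paths are polynomials of bounded degree. We also conjugate both by a common independent Haar matrix. This changes no eigenvalue or angle, and makes (6) applicable for each $t$.

*Step 1: the gap is open with high probability.* A 1-Lipschitz function of a Haar unitary matrix, for the Frobenius norm, deviates from its mean by $x$ with probability at most $2e^{-nx^2/12}$ [16]. The map $U\mapsto\gamma(X_t)$ is $4L$-Lipschitz. Using a finite grid in $t$, we see that the event $\mathcal G=\{\gamma(X_t)\ge g/2\text{ for all }t\}$ satisfies $\mathbb P(\mathcal G^c)\le Ce^{-\kappa n}$.

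*Step 2: small cosines are controlled by $D$.* Let $\zeta(X)\in[0,1]$ be a smooth function that equals 1 near $\{\gamma\ge g/2\}$, vanishes near $\{\gamma\le g/4\}$, and has a gradient of Frobenius norm at most $C$. It is obtained by mollifying a function of $\gamma(X)$. Take $\gamma_0=g/4$ in (8), and fix $\delta\in(0,1/4]$ such that $\beta_{jk}\ge1/(4L)$ whenever $\xi_j,\xi_k\le2\delta$.

Let $\chi(x)=e^{-\tau x}\chi_0(x)$, where $\chi_0$ is smooth, nonincreasing, equal to 1 on $[0,\delta^2/2]$ and to 0 on $[\delta^2,\infty)$. Then $-\chi'\ge\tau\chi$. Consider the terms $-\chi[\xi_j^2,\xi_k^2]\beta_{jk}$.

- If $\xi_j,\xi_k\le2\delta$, the term is nonnegative. If moreover $j=k$, it is at least $\tau\chi(\xi_j^2)/(4L)$.
- If $\xi_k>2\delta$, its modulus is at most $C\chi(\xi_j^2)$. The case $\xi_j>2\delta$ is symmetric.

Choosing $\tau=C_1n$ with a large constant $C_1$, we deduce from (7) that, on the support of $\zeta$,
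$$\sum_j\chi(\xi_j^2)\le D(H)-D(X)-\langle d\omega\rangle.$$
By (6), $-\mathbb E\,\zeta\langle d\omega\rangle=\mathbb E\langle d\zeta\wedge\omega\rangle$. Since $\omega=\sum_j\xi_j\psi(\xi_j^2)\omega_{jj}$ and $|\psi|\le Cn$, the last bracket is at most $Cn^2$ in modulus. It vanishes on $\mathcal G$. Set
$$h(t)=\mathbb E\big[\mathbf 1_{\mathcal G}\,(D(H_t)-D(X_t))\big].$$
At $t=1$ we obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j\chi(\xi_j^2)\Big]\le|h(1)|+Cn^2e^{-\kappa n}. \tag{10}$$

*Step 3: weak noise.* Let $t\le t_0=\min(1/2,\,g/(8L))$, so that $\|W_t\|\le g/8$. For every $U$ we then have $\gamma(X_t)\ge3g/4$, and $\|Q-P\|\le1/7$ by the Davis–Kahan theorem [12]. All the $\xi_j$ exceed $\delta$, so the two sums in (7) vanish. Then (6) gives $\mathbb ED(X_t)=D(H_t)$. Therefore $|h(t)|\le Cn^2e^{-\kappa n}$ on $[0,t_0]$.

*Step 4: continuation.* Since the degree of the paths is bounded, there is a constant $r>0$ such that $\|H_z-H_t\|$ and $\|X_z-X_t\|$ are at most $g/8$ for $t\in[0,1]$ and complex $z$ with $|z-t|<r$. The eigenvalues of $X_z$ then lie within $g/8$ of the spectrum of the Hermitian matrix $X_t$. On $\mathcal G$ they form two groups, of sizes $K$ and $n-K$, whose real parts differ by at least $g/4$.

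The function $D$ is symmetric within each group. So $D(X_z)$ is holomorphic and bounded by $Cn^2$ on the $r$-neighbourhood $\mathcal O$ of $[0,1]$. The same holds for $D(H_z)$, and hence for $h$. The harmonic measure of $[0,t_0]$ in $\mathcal O\setminus[0,t_0]$, seen from 1, is a positive constant. By Step 3 and the two-constants theorem, $|h(1)|\le Cn^2e^{-\kappa n}$ with a smaller $\kappa$.

*Conclusion.* For $y\le\delta^2/2$, inequality (10) now gives
$$\mathbb P\big(\mathcal G,\ \min_j\xi_j^2\le y\big)\le Cn^2e^{(C_1y-\kappa)n}.$$
Taking $y=\min(\delta^2/2,\,\kappa/(2C_1))$ proves (5). ∎

The theorem has a counterpart in free probability.

**Corollary 1** *Let $a$ and $w$ be free bounded self-adjoint elements of a von Neumann algebra with a faithful normal tracial state. Let $x(t)$ be a continuous real function with $x(t)\notin\operatorname{spec}(a+tw)$ for $t\in[0,1]$. Then the spectral projections of $a$ above $x(0)$ and of $a+w$ above $x(1)$ are at distance less than 1.*

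**Proof:** Choose matrices $H$ and $W$ whose eigenvalue distributions and spectra converge to those of $a$ and $w$. By [17], the norms of all polynomials in $(H,UWU^*)$ converge almost surely to those in $(a,w)$. Hence the spectrum of $H+tUWU^*$ eventually stays at a fixed distance from $x(t)$, uniformly in $t$, and the number $K$ of eigenvalues above $x(t)$ is that of $H$ above $x(0)$. If $K$ is 0 or $n$, the two projectors coincide. Otherwise Theorem 1 applies. The projectors are continuous functions of the matrices on their spectra, so the bound passes to the limit. ∎

## 5. THE THRESHOLD OF SUBSPACE ESTIMATION

We return to model (1). We call the signal *uniformly oriented* when $B$ is replaced by $U_1BU_2$, with Haar unitary matrices $U_1,U_2$ independent of each other and of $V$.

**Theorem 2** *Let Assumption 1 hold.*

*(i) If $\liminf g_N>0$, there is $\varepsilon>0$ such that $\mathbb P(\|\hat\Pi-\Pi\|\le1-\varepsilon)\to1$.*

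*(ii) Let the signal be uniformly oriented. Let $\tilde\Pi$ be any orthogonal projector computed from $Y$, $\sigma^2$ and the eigenvalues of $R$. Then*
$$\limsup_N\mathbb E\big[1-\|\tilde\Pi-\Pi\|^2\big]\le C\,\big(\limsup_Ng_N\big)^{1/3}, \tag{11}$$
*where $C$ depends only on the quantities in Assumption 1. In particular, $\|\tilde\Pi-\Pi\|\to1$ in probability if $g_N\to0$.*

The law of $\|\hat\Pi-\Pi\|$ depends on $B$ only through its singular values. So for every sequence of deterministic signals satisfying Assumption 1, *the sample subspace swaps if and only if $g_N\to0$*. Part (ii) is also a minimax lower bound over the signals with prescribed singular values.

### 5.1. Proof of (i)

Choose a basis in which the last $M-K$ rows of $B$ vanish. Let $B_1$ and $V_1$ be the first $K$ rows of $B$ and $V$, and $V_2$ the other rows of $V$. Replacing $V_2$ by $V_2U^*$, with $U$ an independent Haar matrix of size $N$, does not change the law of $Y$. We apply Theorem 1, conditionally on $(V_1,V_2)$, to
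$$H_t=\tfrac1N(B_1+tV_1)^*(B_1+tV_1),\qquad W_t=\tfrac{t^2}NV_2^*V_2 .$$
Its hypotheses hold with probability tending to 1, with constants independent of $N$:

- The norm and Lipschitz bounds hold when $\|V\|\le3\sqrt N$. It is then enough to check the gaps on a finite grid of values $t>0$.
- The variable $\gamma(X_t)$ has the law of $\gamma(\hat R_{t^2})$. By Proposition 1 and Lemma 1(b), its conditional mean is at least $g_N/4-o_{\mathbb P}(1)$.
- The variable $\gamma(H_t)$ is the smallest eigenvalue of a $K\times K$ principal block of $\hat R_{t^2}$. By Lemma 1(a) and (F2), it is at least $t^2(1-\sqrt c)^2-o_{\mathbb P}(1)$. For small $t$ we use instead $\gamma(H_t)^{1/2}\ge\lambda_K(R)^{1/2}-3t$ and Lemma 1(b).

Hence, with probability tending to 1, every unit vector $v$ in the range of $P(X_1)$ satisfies $\|P(H_1)v\|^2\ge\kappa$. Now $X_1=Y^*Y/N$, so the vectors $Yv$ describe all directions of the sample signal subspace. They satisfy
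$$\frac{\|(I-\Pi)Yv\|^2}{\|Yv\|^2}=\frac{v^*H_1v}{v^*X_1v}\ge\frac{\kappa\,\gamma(H_1)}{\|X_1\|}.$$
The right side is bounded below, which proves (i). ∎

### 5.2. Three lemmas on partitions

The converse uses the Schur polynomials $s_\nu$, evaluated at the eigenvalues of a matrix [18, 19]. Partitions have at most $M$ parts. We write $h_\nu$ for the product of the hook lengths, and $(N)_\nu=\prod_i\Gamma(N-i+1+\nu_i)/\Gamma(N-i+1)$. Let $n(\mu/\nu)$ be the number of ways to grow $\nu$ into $\mu$ one box at a time, so that $n(\mu/\emptyset)=|\mu|!/h_\mu$. We recall that
$$\int s_\nu(UZU^*Z')\,dU=\frac{s_\nu(Z)s_\nu(Z')}{s_\nu(I)},\qquad\mathbb E\,s_\nu(VV^*)=(N)_\nu\,s_\nu(I_M), \tag{12}$$
and, by Pieri's rule,
$$e^{r\operatorname{Tr}Z}s_\nu(Z)=\sum_{\mu\supset\nu}\frac{r^{|\mu|-|\nu|}}{(|\mu|-|\nu|)!}\,n(\mu/\nu)\,s_\mu(Z). \tag{13}$$
For $p_1\ge\dots\ge p_M\ge0$, formula (13) shows that $\mathcal P_p(\nu)=e^{-\sum p_i}s_\nu(p)/h_\nu$ is a probability law. We denote by $\mathcal W_\nu$ the law whose density with respect to that of $VV^*$ is proportional to $s_\nu$. The notation $\nu\pm j$ means that $j$ is added to or subtracted from each of the first $K$ parts. From now on $X=YY^*$.

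**Lemma 3** *Let $B$ be uniformly oriented, of any rank, with squared singular values $p$. One can define a partition $\nu$ jointly with $(BB^*,Y)$ so that $\nu\sim\mathcal P_p$ and, given $\nu$, $X\sim\mathcal W_\nu$.*

*If $B$ has rank $K$, then $\nu$ has at most $K$ parts. Given $(\nu,Y)$, the column space of $B$ is then distributed as that of an $M\times K$ matrix $G$ whose density with respect to the standard complex Gaussian law is proportional to $s_\nu(G^*XG)$.*

**Proof:** Given $\Omega=BB^*$, the density of $Y$ with respect to the law of $V$ is [18]
$$e^{-\operatorname{Tr}\Omega}\sum_\nu\frac{s_\nu(\Omega X)}{h_\nu\,(N)_\nu}.$$
The terms are nonnegative and define $\nu$. Averaging over $\Omega$ with (12) gives the first statement.

In rank $K$, write $\Omega=ZU\operatorname{diag}(p_1,\dots,p_K)U^*Z^*$, with $Z$ a uniform $M\times K$ isometry and $U$ a Haar matrix of size $K$. Averaging over $U$ shows that the conditional density of the span of $Z$ is proportional to $s_\nu(Z^*XZ)$. Under the Gaussian law, $GG^*$ has the same form as $\Omega$, with random eigenvalues. So the span of $G$ has the same density. ∎

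The next lemma bounds the performance of every estimator.

**Lemma 4** *Let $X$ have eigenvalues $x_1>\dots>x_M>0$, and let $\nu$ and $G$ be as above. For every $M\times K$ isometry $E$,*
$$\mathbb E\,\lambda_{\min}(G^*EE^*G)\le1+\sum_{j=1}^{\nu_K}\pi_j,\qquad\pi_j=(x_1\cdots x_K)^j\,\frac{s_{\nu-j}(X)}{s_\nu(X)}. \tag{14}$$

**Proof:** Let $\mathcal F$ be the space of holomorphic polynomials in the entries of $G$, with the Gaussian inner product. It is the orthogonal sum of inequivalent irreducible $U(M)\times U(K)$-modules $\mathcal F_\nu$, with reproducing kernels $s_\nu(G'^*G)/h_\nu$ [20]. These are also the isotypic components of the right action of $U(K)$. The operator $(\mathsf Xf)(G)=f(XG)$ is positive definite on $\mathcal F_\nu$, with trace $s_\nu(X)s_\nu(I_K)$. For an orthonormal basis $(f_a)$ of $\mathcal F_\nu$,
$$s_\nu(G^*XG)=h_\nu\sum_a(\mathsf Xf_a)(G)\,\overline{f_a(G)}. \tag{15}$$

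*Decomposition along $E$.* Split $G$ into $G_1=E^*G$ and its remaining rows. Then $\mathcal F=\bigoplus_\alpha\mathcal F^{(1)}_\alpha\otimes\mathcal F^{(2)}$, where the $\mathcal F^{(1)}_\alpha$ are the modules for $K\times K$ matrices. The corresponding projectors $\mathsf Q_\alpha$ commute with the right action, so they preserve $\mathcal F_\nu$.

By Schur's lemma, the Gaussian inner product weighted by $\lambda_{\min}(G_1^*G_1)$ is represented by $\sum_\alpha b_\alpha\mathsf Q_\alpha$. Here $b_\alpha$ is the mean of $\lambda_{\min}(G_1^*G_1)$ under the $K\times K$ Gaussian law tilted by $s_\alpha(G_1^*G_1)$. By (15), the left side of (14) is the average of $b_\alpha$ with the probability weights
$$\operatorname{Tr}_{\mathcal F_\nu}(\mathsf X\mathsf Q_\alpha)\big/\operatorname{Tr}_{\mathcal F_\nu}\mathsf X .$$

*The bound $b_\alpha\le\alpha_K+1$.* Write $G_1^*G_1=T^*T$ with $T$ upper triangular. The function $s_\alpha$ is proportional to the average of $\prod_i|T_{ii}|^{2\alpha_i}$ over unitary conjugations, so we may tilt by this product instead. By Bartlett's decomposition, $|T_{KK}|^2$ then has the Gamma law with mean $\alpha_K+1$. Moreover $\lambda_{\min}\le|T_{KK}|^2$.

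*The weight of $\{\alpha_K\ge j\}$.* On $\mathcal F_\nu$, the operator $\sum_{\alpha_K\ge j}\mathsf Q_\alpha$ is the projector on
$$\mathcal I_E=\det(E^*G)^j\,\mathcal F_{\nu-j},$$
which is zero if $j>\nu_K$. This subspace depends continuously on the span of $E$, and $\mathsf X\mathcal I_E=\mathcal I_{XE}$. The Rayleigh quotient of $\mathsf X$ at $\mathsf Xf$ is at least its value at $f$. By the Courant–Fischer theorem, the trace of the compression of $\mathsf X$ to $\mathcal I_E$ therefore does not decrease when $E$ is replaced by $XE$.

For generic $E$, iteration leads to the leading eigenspace of $X$. For that space, $\mathcal I_E$ is invariant under $\mathsf X$ and the trace equals $(x_1\cdots x_K)^js_{\nu-j}(X)s_{\nu-j}(I_K)$. By continuity this is an upper bound for every $E$. As $s_{\nu-j}(I_K)=s_\nu(I_K)$, the weight of $\{\alpha_K\ge j\}$ is at most $\pi_j$. Summing over $j$ gives (14). ∎

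The last lemma says that sampling from $\mathcal P_p$ cannot create a large gap. It relies on the removal of boxes, and the next subsection on their addition, as in the Markov processes of [21].

**Lemma 5** *If $\mu\sim\mathcal P_p$, then $\mathbb E(\mu_K-\mu_{K+1})\le p_K-p_{K+1}+C\sqrt{p_1+M}$.*

**Proof:** Let $\mathbb E_t$ denote expectation under $\mathcal P_{tp}$. Put $\ell_k=\mu_k+M-k$ and $q=\ell_K-\ell_{K+1}\ge1$. We need two preliminary facts.

First, by the RSK correspondence, $\mu_1$ is distributed as the length of the longest weakly increasing subsequence of a word whose letters $i$ arrive at Poisson rates $tp_i$ during a unit time. The expected number of such subsequences of length $k$ is at most $2^{M+k}(tp_1)^k/k!$. Hence $\mathbb E_t\ell_1\le C(tp_1+M)$.

Second, $s_\mu(p)\le s_\mu(I_M)\prod p_i^{\mu_i}$ and $h_\mu\ge\prod\mu_i!$. Thus $\mathcal P_{tp}$ is bounded by a polynomial in $\mu$ times a product of Poisson laws, and $\mu/t\to p$ in $L^2$ as $t\to\infty$.

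Pieri's rule gives, for every polynomial $F$,
$$t\,\partial_t\mathbb E_tF=\mathbb E_t\sum_kd_k\,[F(\mu)-F(\mu-e_k)],\qquad d_k=\frac{h_\mu}{h_{\mu-e_k}}=\ell_k\prod_{l\ne k}\Big(1-\frac1{\ell_k-\ell_l}\Big), \tag{16}$$
where $d_k=0$ if $\mu-e_k$ is not a partition. Consider
$$\delta(z)=z\prod_{l\ne K,K+1}\Big(1-\frac1{z-\ell_l}\Big)=z-(M-2)-\sum_{l\ne K,K+1}\frac{a_l}{z-\ell_l}.$$
The $a_l$ are nonnegative, because the $\ell_l$ are distinct nonnegative integers. Hence $\delta(\ell_K)-\delta(\ell_{K+1})\ge q$. Since $d_K=\delta(\ell_K)(1-1/q)$ and $d_{K+1}=\delta(\ell_{K+1})(1+1/q)$, we get
$$d_K(2q-1)-d_{K+1}(2q+1)\ge(q-1)(2q-1)-6\,\delta(\ell_{K+1})\ge2q^2-3q-6d_{K+1}.$$
Applying (16) to $q^2$ and to $\ell_{K+1}$ yields
$$\partial_t\big(t^{-2}\mathbb E_tq^2\big)\ge-3t^{-3}\mathbb E_tq-6t^{-2}\partial_t\mathbb E_t\ell_{K+1}.$$
We integrate over $[1,\infty)$, the last term by parts:
$$\mathbb E_1q^2\le(p_K-p_{K+1})^2+12\int_1^\infty t^{-3}\,\mathbb E_t\ell_1\,dt\le(p_K-p_{K+1})^2+C(p_1+M).$$
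Taking square roots concludes. ∎

### 5.3. Proof of (ii)

We may assume that $\tilde\Pi=I-EE^*$ for an $M\times K$ isometry $E=E(Y)$, since any other rank gives $\cos\Theta=0$. With $G$ as in Lemma 3,
$$\cos^2\Theta\le\frac{\lambda_{\min}(G^*EE^*G)}{\lambda_{\min}(G^*G)}. \tag{17}$$

*The denominator.* By (12), the ordered eigenvalues of $G^*G$ follow the central Wishart law tilted by the increasing function $s_\nu$. The central eigenvalue density is log-supermodular, so increasing functions are positively correlated under it [22]. The tilt therefore makes $\lambda_{\min}$ stochastically larger. Since $\limsup K/M<1$, the usual bound on the smallest singular value of a Gaussian matrix gives $\lambda_{\min}(G^*G)\ge\kappa N$ with probability tending to 1.

*The numerator.* Fix $\rho\in[\rho_0,1)$ and put $r=\rho/(1-\rho)$. Given $(\nu,Y)$, draw a partition $\mu$ with probability
$$e^{-r\operatorname{Tr}X}\,\frac{r^{|\mu|-|\nu|}}{(|\mu|-|\nu|)!}\,n(\mu/\nu)\,\frac{s_\mu(X)}{s_\nu(X)}. \tag{18}$$
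These numbers sum to 1 by (13). For $j\le\nu_K$ and every partition $\mu'$, we have
$$n\big(\mu'/(\nu-j)\big)\le n\big((\mu'+j)/\nu\big),\qquad(x_1\cdots x_K)^js_{\mu'}(X)\le s_{\mu'+j}(X).$$
The first inequality comes from shifting chains of partitions. The second comes from inserting $j$ entries equal to $i$ at the start of row $i$ of a semistandard tableau, for each $i\le K$. Expanding $s_{\nu-j}$ by (13), we deduce that
$$\pi_j\le\mathbb P(\mu_K-\mu_{K+1}\ge j\mid\nu,Y).$$
By Lemma 4, the numerator of (17) has mean at most $1+\mathbb E(\mu_K-\mu_{K+1})$.

*The law of $\mu$.* By (18) and Lemma 3, the law of $(1+r)X$ given $\mu$ is $\mathcal W_\mu$. On the other hand, we can split the noise and write $Y=Y_\rho+\sqrt{1-\rho}\,V'$. Here $Y_\rho$ is the observation at noise variance $\rho$, and $V'$ is an independent standard Gaussian matrix.

Given its singular values, $Y_\rho/\sqrt{1-\rho}$ is uniformly oriented. By Lemma 3, the law of $(1+r)X=X/(1-\rho)$ is therefore $\sum_\mu\mathbb E[\mathcal P_{p'}(\mu)]\,\mathcal W_\mu$, where $p'$ is the spectrum of $N\hat R_\rho/(1-\rho)$. The weights of such a mixture are unique, since its density with respect to the Wishart law is a convergent power series and the Schur polynomials are linearly independent. So $\mu$ has the law $\mathbb E\,\mathcal P_{p'}$, and Lemma 5 gives
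$$\mathbb E(\mu_K-\mu_{K+1})\le\frac{N\,\mathbb E\gamma(\hat R_\rho)}{1-\rho}+C\sqrt{\frac N{1-\rho}}.$$

*Conclusion.* Let $\bar g=\limsup g_N$. Combining these bounds with Proposition 1 and Lemma 1(c), we obtain
$$\limsup_N\mathbb E\cos^2\Theta\le C\Big(\frac{\bar g}{1-\rho}+\sqrt{1-\rho}\Big)\qquad\text{for every }\rho\in[\rho_0,1).$$
If $\bar g=0$, let $\rho\to1$. If $0<\bar g^{2/3}\le1-\rho_0$, take $1-\rho=\bar g^{2/3}$. In the remaining case, (11) holds after increasing $C$, because $\cos^2\Theta\le1$. ∎

## 6. NUMERICAL ILLUSTRATION

By (3), $g_N>0$ exactly when the minimum of $\Psi_1$ on $J_1$ is less than 1. Take $c=1/2$, $K=M/2$, and all the nonzero eigenvalues of $R$ equal to $\lambda$. The minimum is about 1.03 for $\lambda=2\sigma^2$ and 0.98 for $\lambda=2.1\sigma^2$. The threshold is close to $2.06\,\sigma^2$.

This is 4.6 dB above the threshold $\sigma^2\sqrt c\approx0.71\,\sigma^2$ that applies to a fixed number of sources. Between these two values, each signal eigenvalue would separate if it were alone, and yet the swap of Theorem 2(ii) occurs. The threshold is also below $\lim\|V\|^2/N\approx2.91\,\sigma^2$. So in the range from $2.06\,\sigma^2$ to $2.91\,\sigma^2$, the noise has a larger norm than the signal, and the sample subspace still loses no direction.

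The results have some limits. The margin $\varepsilon$ is not computed, and the converse is proved only for white complex Gaussian noise. The lower bound concerns the estimation of an unstructured subspace as a whole. It does not rule out the estimation of individual quadratic forms below the threshold, nor gains from using the geometry of the array.
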